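\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\s}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newtheorem{defi}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Neural Networks retrieving Boolean patterns from weak cues:\\ basins of attraction and the exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An associative memory should recall a pattern from a poor copy of it. We ask how poor the copy may be in a Hebbian network of $N$ binary neurons storing $\la N$ independent patterns, Boolean or Gaussian in any proportion. The standard Hopfield model is included.

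We prove that, for the parallel dynamics at any fixed temperature below one, the critical overlap of a random cue with a Boolean pattern is of order $\la^{3/4}$ as $\la\to0$. Here $N\to\infty$ first, and time is unrestricted. When all but $o(N)$ patterns are Gaussian, we bound, at every load, the overlap reachable by any procedure that multiplies by the synaptic matrix at most $\delta N$ times, with $\delta$ a small constant. For a given positive cue the bound is sharp outside a countable set of loads, and at small load it gives the threshold $(2/9)^{1/4}\la^{3/4}$ for such procedures. Finally, in a noiseless and purely Gaussian network at small load, the overlap with a pattern leaves its maximum on the time scale $\la^{-1/2}$ and never returns close to it.
\end{abstract}

\maketitle

\section{Introduction}

The Hopfield network \cite{hop} has long been a meeting point of statistical mechanics and machine learning. Its equilibrium theory began with Amit, Gutfreund and Sompolinsky \cite{ags} and has recently been put on a rigorous footing: the free energy at high load has a limit \cite{BD}, which has been identified for Gaussian \cite{CCM} and for Boolean \cite{Ali} patterns.

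Agliari, Barra, Longo and Tantari \cite{ABLT} considered a {\em mixed} network, where a few Boolean patterns are stored together with an extensive {\em sea} of Gaussian ones. Assuming replica symmetry, they showed that the Boolean patterns are retrieved in the usual region of the phase diagram, and they conjectured that only the total load matters when both families are extensive. Retrieval is there a property of the free energy. It does not tell us whether the network will reach a pattern from a given cue.

Less is known about this second question, the size of the basins of attraction. The classical theorems give error correction or energy barriers for cues of order one at small load \cite{MPRV,New,KP}. Exact equations for the dynamics are available \cite{GDM,Coo}, but they involve the whole history of the network. They have been solved for a few steps, integrated numerically (see \cite{Cla} for recent work), or replaced by closures such as those of Amari and Maginu \cite{AM} and Okada \cite{Oka}. We know of no published theorem giving the order of the critical cue.

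Let $\la$ be the total load and $m_0$ the overlap of a random cue with a Boolean pattern. For the parallel dynamics at inverse temperature $\beta\in(1,\infty]$, small $\la$ and $N\to\infty$, we prove the following (Theorem \ref{th:main}). If $m_0\ge C\la^{3/4}$, the pattern is retrieved within $\la^{-1/2}$ steps. If $m_0\le\kappa\la^{3/4}$ with $\kappa<(2/9)^{1/4}$, the overlap never exceeds $\la^{1/4}$.

In the Gaussian sea of \cite{ABLT} the failure is not due to the update rule. It persists for a number of steps linear in $N$, whatever computation is performed between two evaluations of the synaptic potentials, and for such procedures the constant $(2/9)^{1/4}$ is sharp (Theorem \ref{th:opt}). We also find the lifetime of a Gaussian memory in a noiseless, purely Gaussian network at small load (Theorem \ref{th:gauss}).

The exponent comes from comparing the two kinds of pattern. The initial ratio of signal to cross-talk is $\theta=m_0/\sqrt\la$. A Boolean pattern differs from the sea first through its fourth cumulant, which raises $\theta$ by about $\theta^3$ per step. Meanwhile the cross-talk changes direction at rate $\sqrt\la$. The two effects balance when $\theta^3\sim\sqrt\la\,\theta$.

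Several ideas are borrowed. We use Gaussian conditioning and state evolution \cite{Bol,BM}. The optimality of message passing among first order methods with a {\em fixed} number of steps was proved, for other models, in \cite{CMW,MW}, and Theorem \ref{th:opt} is a counterpart for linearly many steps. Lower bounds for matrix--vector queries appear in \cite{SAR,BHSW}, and the second of these papers uses Schur complements of Wishart matrices as we do. A similar balance between a polynomial signal and a random drift governs gradient methods in tensor PCA \cite{BGJ}. Sign iterations for a Boolean vector hidden in a Gaussian subspace are studied in \cite{DDW}.

\subsection{Hebbian networks and their basins of attraction}

\begin{defi}
The mixed network stores $k$ Boolean patterns, with uniform $\pm1$ entries, and $p$ Gaussian patterns, with $\mathcal N(0,1)$ entries, all independent. We assume $k/N\to\gamma\ge0$, $p/N\to\alpha\ge0$ and $\la=\alpha+\gamma>0$. The synaptic matrix is
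\begin{equation}
J=\frac1N\sum_{\mu=1}^{k+p}\bigl(\xi^\mu\xi^{\mu\top}-I\bigr).
\end{equation}
\end{defi}
The subtraction removes the Boolean self-couplings exactly and the Gaussian ones on average. The standard Hopfield model is the case $p=0$.

\begin{defi}
The target $\xi$ is a fixed one of the Boolean patterns. The cue $\s(0)$ is obtained by flipping each entry of $\xi$ independently with probability $(1-m_0)/2$, where $0\le m_0<1$. The parallel dynamics and the Mattis magnetization are
\begin{equation}\label{dyn}
\s_i(t+1)=\sgn\bigl((J\s(t))_i+\zeta_i(t)\bigr),\qquad m_N(t)=\frac1N\,\xi\cdot\s(t).
\end{equation}
The $\zeta_i(t)$ are independent logistic variables with $\E\sgn(h+\zeta)=\tanh\beta h$. They vanish for $\beta=\infty$, and $\sgn0=1$.
\end{defi}

We write $n$ for the standard normal density. The letters $c,C$ denote positive constants that may change from line to line, and ``with high probability'' refers to $N\to\infty$.

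For comparison, the Amari--Maginu closure at $\beta=\infty$ reads
$$
m_{t+1}=2\int_0^{\theta_t}n,\qquad \Delta_{t+1}^2=\la+4n(\theta_t)^2+4\la\theta_tn(\theta_t)m_{t+1},\qquad \theta_t=m_t/\Delta_t,\quad\Delta_0^2=\la .
$$
Expanding it gives $\theta_{t+1}\approx\theta_t(1+\theta_t^2/3-\pi\la/4)$, hence a critical cue linear in $\la$. We shall see that this exponent is incorrect.

\section{Retrieval schemes and the effective neuron}

\begin{defi}
A retrieval scheme with $T$ steps chooses $T$ vectors in $\R^N$ one after the other, and receives the product of each with $J$. It then outputs $\s\in[-1,1]^N$. Each choice is an arbitrary measurable function of the cue, of an independent random seed and of the products already received.
\end{defi}
This covers the dynamics \eqref{dyn} with any temperature schedule, as well as graded or non-monotone neurons, neurons with memory, and updates by blocks at the cost of one step per block.

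\begin{defi}
Let $(\xi,\s_0)$ be distributed as one entry of the target and of the cue. Let $W$ be an independent Brownian motion and $Y_x=x\xi+W_x$. We set
$$
\hat\xi_x=\E[\xi\,|\,\s_0,Y_x]=\tanh(Y_x+\s_0\artanh m_0),\qquad
\hat w_x=\E[\xi-W_x\,|\,\s_0,Y_x]=(1+x)\hat\xi_x-Y_x,
$$
and $\Psi(x)=\E\hat w_x^2$, $\M(x)=\E|\hat\xi_x|$, $\M(\infty)=1$. With $\inf\emptyset=\infty$, we define
$$
x^-(\la)=\inf\{x\ge0:\Psi(x)\le\la x\},\qquad x^+(\la)=\inf\{x>0:\Psi(x)<\la x\},\qquad \kappa_*=(2/9)^{1/4}.
$$
\end{defi}
For fixed $m_0>0$ and $\la'<\la$ we have $x^-(\la)\le x^+(\la)\le x^-(\la')$. Hence $x^-=x^+$ outside a countable set of loads.

\begin{proposition}\label{pr:psi}
The functions $\Psi$ and $\M$ are continuous and nondecreasing. Moreover, for fixed $\kappa$ and small $\la$:

(i) if $\kappa<\kappa_*$ and $m_0\le\kappa\la^{3/4}$, then $x^+(\la)\le\sqrt{\la/2}$ and $\M(x^+(\la))\le0.9\,\la^{1/4}$;

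(ii) if $\kappa>\kappa_*$ and $m_0\ge\kappa\la^{3/4}$, then $x^-(\la)=\infty$.
\end{proposition}

\begin{proof}
In terms of the innovation Brownian motion $d\tilde W=dY-\hat\xi\,dx$, It\^o's formula gives $d\hat\xi=(1-\hat\xi^2)\,d\tilde W$ and $d\hat w=(x-(1+x)\hat\xi^2)\,d\tilde W$. Both processes are martingales, which proves the first claim, and
$$
\Psi(0)=m_0^2,\qquad \Psi'(x)=\E\bigl(x-(1+x)\hat\xi_x^2\bigr)^2 .
$$
For small $x$ and $m_0$ we have $\|\hat\xi_x-W_x\|_4\le C(x+m_0)$, while $\E(x-W_x^2)^2=2x^2$. For $m_0=\kappa\la^{3/4}$ it follows that, uniformly for bounded $\kappa$ and $z$,
\begin{equation}\label{exp}
\Psi(z\sqrt\la)=\la^{3/2}\bigl(\kappa^2+\tfrac23z^3+o(1)\bigr).
\end{equation}
The maximum of $z-\frac23z^3$ on $z\ge0$ is $\kappa_*^2$, attained at $z=2^{-1/2}$. Together with $\M(x)\le\sqrt x+C(x+m_0)$, this gives (i).

For (ii), note that $\Psi$ increases with $m_0$ by Jensen's inequality. When $m_0=0$, the derivative $\Psi'$ is positive on $(0,\infty)$, behaves as $2x^2$ at zero and tends to $1$ at infinity. Thus $\Psi(x)\ge c\min(x^3,x)>\la x$ for $x\ge C\sqrt\la$. Smaller $x$ are covered by \eqref{exp}.
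\end{proof}

A rule that acts neuron by neuron is described, as $N\to\infty$, by a single neuron with memory \cite{GDM,Coo}.

\begin{defi}
Consider a rule $u_{t,i}=F_t(\omega_i;(Ju_0)_i,\dots,(Ju_{t-1})_i)$, where $\omega_i$ contains the initial state and the thermal noises of neuron $i$. Its effective neuron is the scalar process $u_t=F_t(\omega;h_0,\dots,h_{t-1})$ with
\begin{equation}\label{eff}
h_t=m_t\xi+\phi_t+B_t,\qquad \phi_t=\sqrt\la\sum_{s\le t}K_{ts}g_s,\qquad B_t=\la\sum_{s<t}K_{ts}u_s,\qquad m_t=\E\,\xi u_t .
\end{equation}
Here $(g_t)$ is a centered Gaussian process, independent of $(\xi,\omega)$, with covariance $Q_{st}=\E u_su_t$. The kernel is $K=(I-R)^{-1}$, where $R_{ts}$ is the derivative of $\E u_t$ under a shift of $\phi_s$ with all coefficients held fixed. Since $R_{ts}=0$ for $s\ge t$, the definition is recursive in $t$.
\end{defi}

\begin{proposition}\label{pr:dmft}
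Suppose that the $F_t$ are smooth with bounded derivatives, or that the rule is \eqref{dyn}. For fixed $t$, the empirical law of $(\xi_i,\omega_i,((Ju_s)_i)_{s\le t})$ converges in probability, in quadratic Wasserstein distance, to the law of $(\xi,\omega,(h_s)_{s\le t})$. For the rule \eqref{dyn}, the covariance of $(\phi_s)_{s\le t}$ is nonsingular and $m_N(t)\to m_t$. The same holds for a Gaussian target with initial state $\sgn\xi$.
\end{proposition}
This is a consequence of known results, recalled in Appendix \ref{app:se}. Note that $m_t$ depends on $\alpha$ and $\gamma$ only through $\la$.

\section{A sum rule for arbitrary retrieval schemes}

In this Section $\alpha>0$. We first describe exactly what a scheme sees. It observes the target through a Gaussian channel, whose strength $x_T$ is a sum of one term per step. We then bound the whole sum at once, so that errors do not accumulate from step to step.

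We condition on the seed and on the other Boolean patterns. The scheme becomes deterministic, and a product with $J$ is equivalent to a product with $H=\xi\xi^\top+XX^\top$, where $X$ is the $N\times p$ matrix of Gaussian patterns. By Gram--Schmidt, adding dummy queries if needed, we may assume that the queries $v_1,\dots,v_T$ are orthonormal. We take $T<\min(N,p)$ and denote by $P_t$ the projection orthogonal to $v_1,\dots,v_t$. Starting from $H_0=H$, put
$$
d_t=(v_t^\top H_{t-1}v_t)^{1/2},\qquad y_t=H_{t-1}v_t/d_t,\qquad H_t=H_{t-1}-y_ty_t^\top .
$$
The answers $Hv_t=\sum_{s\le t}(y_s\cdot v_t)y_s$ are determined by the $y_s$.

\begin{proposition}\label{pr:rep}
On an enlarged probability space there are chi-square variables $\chi_t^2$ with $p-t+1$ degrees of freedom and standard Gaussian vectors $g_t\in\R^N$, independent of each other and of $(\xi,\s(0))$, with the following property. Starting from $w_0=\xi$ and $x_0=0$,
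\begin{equation}\label{a}
a_t=v_t\cdot w_{t-1}/\chi_t,
\end{equation}
\begin{equation}\label{rec}
\begin{gathered}
x_t=x_{t-1}+a_t^2,\qquad w_t=w_{t-1}-a_tg_t,\qquad r_t=\frac{1+x_{t-1}}{1+x_t},\\
z_t=\sqrt{r_t}\Bigl(g_t+\frac{a_tw_{t-1}}{1+x_{t-1}}\Bigr),\qquad d_t=\frac{\chi_t}{\sqrt{r_t}},\qquad y_t=d_tv_t+P_tz_t .
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
We show by induction that $H_t=P_t\bigl(w_tw_t^\top/(1+x_t)+X_tX_t^\top\bigr)P_t$, where $X_t$ is a standard Gaussian $N\times(p-t)$ matrix independent of $\xi$, $\s(0)$ and $(\chi_s,g_s)_{s\le t}$.

Rotate the columns of $X_{t-1}$ so that $X_{t-1}^\top v_t=(\chi_t,0,\dots,0)$. The part of $X_{t-1}$ orthogonal to $v_t$ is independent of this rotation. Completed by fresh Gaussians along $v_t$, it is a standard Gaussian matrix $(g_t,X_t)$. Therefore $H_{t-1}=ff^\top+f'f'^\top+P_tX_tX_t^\top P_t$, with
$$
f=P_{t-1}w_{t-1}/\sqrt{1+x_{t-1}},\qquad f'=\chi_tv_t+P_tg_t .
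$$
Let $j=a_t/\sqrt{1+x_{t-1}}$, so that $v_t\cdot f=j\chi_t$, $v_t\cdot f'=\chi_t$ and $r_t=1/(1+j^2)$. Then $d_t^2=\chi_t^2/r_t$ and $y_t=\sqrt{r_t}(jf+f')$, as claimed. Finally $ff^\top+f'f'^\top-y_ty_t^\top=r_t(f-jf')(f-jf')^\top$ and $f-jf'=P_tw_t/\sqrt{1+x_{t-1}}$, which closes the induction.
\end{proof}

We have obtained the sum rule
\begin{equation}\label{sum}
x_T=\sum_{t\le T}\frac{(v_t\cdot w_{t-1})^2}{\chi_t^2}.
\end{equation}
Fix $\bar x>0$. The {\em stopped} process follows \eqref{a}--\eqref{rec} until the first step at which \eqref{a} would give $x_t>\bar x$. From that step on it uses $a_t=0$ in \eqref{rec}, and the scheme is fed the resulting answers. In the stopped process the vector $a=(a_t)_{t\le T}$ satisfies $|a|^2\le\bar x$. The matrix $V=(v_1,\dots,v_T)$ and the output $\s$ are fixed functions of the cue, of $d=(d_t)$ and of $Z=(z_1,\dots,z_T)$.

\begin{proposition}\label{pr:net}
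For every $\eta>0$ there is $\delta>0$ such that, for $N$ large and any scheme with $T\le\delta N$, the stopped process satisfies
$$
|V^\top w_T|\le\bigl(\sqrt{\Psi(\bar x)}+\eta\bigr)\sqrt N,\qquad \xi\cdot\s\le(\M(\bar x)+\eta)N
$$
with probability at least $1-e^{-\delta N}$.
\end{proposition}

\begin{proof}
{\em Frozen coefficients.} For a deterministic $b\in\R^T$ with $x=|b|^2\le\bar x$, let $\PP_b$ be the law of $(\xi,\s(0),d,Z)$ obtained from \eqref{rec} with $a=b$. Define $o=o(b)$ by $o_t=b_t/\sqrt{(1+x_{t-1})(1+x_t)}$, so that $|o|^2=x/(1+x)$. The recursion is linear, and it gives
\begin{equation}\label{lin}
Z=\xi o^\top+(g_1,\dots,g_T)\Lambda(b),\qquad \Lambda^\top\Lambda=I-oo^\top,\qquad w_T=w^b:=(1+x)(\xi-Zo).
\end{equation}
For the middle identity, observe that if $\xi$ were standard Gaussian, the $z_t$ would be the normalized innovations of the sequence $b_t\xi+g_t$. The last identity follows from $w_t/(1+x_t)=w_{t-1}/(1+x_{t-1})-o_tz_t$.

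Consequently, given $(\xi,\s(0))$, the pair $((d_t^2),Z)$ has a density $q_b$ with
\begin{equation}\label{dens}
\ln q_b=\sum_{t}\Bigl(\frac{p-t+1}2\ln r_t-\frac{r_td_t^2}2\Bigr)+\frac N2\ln(1+x)-\frac{1+x}2\,|\xi-Zo|^2+(\text{terms free of }b).
\end{equation}
Let $Y=(1+x)Zo$. Under $\PP_b$ the triples $(\xi_i,\s_i(0),Y_i)$ are independent copies of $(\xi,\s_0,Y_x)$. Given $(\s(0),d,Z)$, the $\xi_i$ are independent with means $\hat\xi_i=\tanh(Y_i+\s_i(0)\artanh m_0)$, while $V$ and $\s$ are fixed. Write
$$
V^\top w^b=V^\top\bigl((1+x)\hat\xi-Y\bigr)+(1+x)V^\top(\xi-\hat\xi),\qquad \xi\cdot\s\le\sum_i|\hat\xi_i|+\s\cdot(\xi-\hat\xi).
$$
By Bernstein's inequality, $|(1+x)\hat\xi-Y|^2/N$ and $\sum_i|\hat\xi_i|/N$ concentrate exponentially around $\Psi(x)$ and $\M(x)$. The terms in $\xi-\hat\xi$ are controlled by Hoeffding's inequality and a net of $5^T$ points of the unit sphere of $\R^T$. Hence there is $c_1>0$, independent of $b$ and of the scheme, such that for small $T/N$ the event
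$$
\mathcal B_b=\Bigl\{|V^\top w^b|>\bigl(\sqrt{\Psi(\bar x)}+\eta/2\bigr)\sqrt N\ \text{ or }\ \xi\cdot\s>(\M(\bar x)+\eta)N\Bigr\}
$$
has $\PP_b(\mathcal B_b)\le e^{-c_1N}$.

{\em The true density.} In the stopped process, given the past, $d_t^2$ equals $\chi_t^2$ when $\chi_t^2$ is below a threshold (possibly infinite), and $\chi_t^2+(v_t\cdot w_{t-1})^2/(1+x_{t-1})$ otherwise. This map is injective and piecewise a translation. So $a$ is a function of $(\xi,\s(0),d,Z)$, and on its support the conditional density of $d_t^2$ is the chi-square density evaluated at $r_td_t^2$. Given also $d_t$, the vector $z_t$ has the same conditional density as under any $\PP_b$ with $b_s=a_s$ for $s\le t$. Multiplying over $t$, the true density on its support is
$$
q_a\prod_tr_t^{-1}\le(1+\bar x)\,q_a .
$$

{\em Comparison.} By \eqref{rec} and \eqref{lin}, the event $\mathcal G=\{\max_td_t^2\le CN,\ \|Z\|\le C\sqrt N\}$ fails with exponentially small probability. If $|a-b|\le\e$, then $\sum_t|a_t^2-b_t^2|\le C\e$. Since $\ln r_t=-\ln(1+a_t^2/(1+x_{t-1}))$, this implies
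$$
\sum_t|\ln r_t(a)-\ln r_t(b)|\le C\e,\qquad |o(a)-o(b)|\le C\e,
$$
with $C$ independent of $T$. On $\mathcal G$, equations \eqref{lin} and \eqref{dens} now give $|w_T-w^b|\le C\e\sqrt N$ and $q_a\le e^{C\e N}q_b$.

Choose $\e$ with $C\e\le\min(\eta,c_1)/2$, and cover the ball $|b|^2\le\bar x$ by an $\e$-net of at most $(C/\e)^T$ points. The conclusion fails with probability at most
$$
\PP(\mathcal G^c)+\sum_b\PP\bigl(\mathcal G\cap\{|a-b|\le\e\}\cap\mathcal B_b\bigr)\le\PP(\mathcal G^c)+(1+\bar x)(C/\e)^Te^{-c_1N/2}.
$$
This is at most $e^{-\delta N}$ if $\delta$ is small.
\end{proof}

\begin{theorem}\label{th:opt}
(a) Let $\alpha>0$, with any number of Boolean patterns. For every $\e>0$ there is $\delta=\delta(\alpha,m_0,\e)>0$ such that, for $N$ large, every retrieval scheme with at most $\delta N$ steps satisfies
$$
\PP\Bigl(\tfrac1N\,\xi\cdot\s>\M(x^+(\alpha))+\e\Bigr)\le e^{-\delta N}.
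$$
(b) For $m_0>0$ and $\e>0$ there is a scheme, with a number of steps independent of $N$, whose overlap is at least $\M(x^-(\la))-\e$ with high probability.
\end{theorem}

\begin{proof}
(a) We may assume $x^+(\alpha)<\infty$. Choose $\bar x$ with $\Psi(\bar x)<\alpha\bar x$ and $\M(\bar x)\le\M(x^+(\alpha))+\e/2$. In the stopped process,
$$
v_t\cdot w_{t-1}=v_t\cdot w_T+\sum_{s\ge t}(v_t\cdot g_s)\,a_s .
$$
The vectors $v_1,\dots,v_s$ are orthonormal and are determined before $g_s$. Hence the triangular matrix $(v_t\cdot g_s)_{t\le s}$ has independent standard Gaussian entries, and its expected norm is at most $2\sqrt T$.

Fix $\eta>0$ and take $\delta$ small. Outside an exponentially small probability this norm is at most $\eta\sqrt N$, all $\chi_t^2$ exceed $(\alpha-\eta)N$, and the bounds of Proposition \ref{pr:net} hold. Then
$$
\sum_{t\le T}\frac{(v_t\cdot w_{t-1})^2}{\chi_t^2}\le\frac{\bigl(\sqrt{\Psi(\bar x)}+\eta+\eta\sqrt{\bar x}\bigr)^2}{\alpha-\eta}<\bar x
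$$
if $\eta<\e/2$ is small enough. By \eqref{sum} the process is never stopped, so its output is the true one. The second bound of Proposition \ref{pr:net} concludes.

(b) Let $x_0=0$ and $x_{t+1}=\Psi(x_t)/\la$, so that $x_t\uparrow x^-(\la)$. Starting from $Y^0=0$, define entrywise
$$
u_t=(1+x_t)\tanh\bigl(Y^t+\s(0)\artanh m_0\bigr)-Y^t,\qquad \bar h_t=Ju_t-\la\sum_{s<t}K_{ts}u_s,\qquad Y^{t+1}=\frac1\la\Bigl(\bar h_t-\sum_{s<t}R_{ts}\bar h_s\Bigr),
$$
where $K$ and $R$ are those of the effective neuron of this rule. For that neuron $\bar h_t=m_t\xi+\phi_t$, so
$$
\la Y^{t+1}=\Bigl(m_t-\sum_sR_{ts}m_s\Bigr)\xi+\sqrt\la\,g_t .
$$
Suppose that $Y^t=x_t\xi+W$, with $W\sim\mathcal N(0,x_t)$ independent of $(\xi,\s_0)$. Shifting each $\phi_s$ by $m_s$ shifts $Y^t$ by $x_t$, whence $\sum_sR_{ts}m_s=x_t\,\E\,\partial_Yu_t=\E u_tW$. The coefficient of $\xi$ is thus $\E u_t(\xi-W)=\Psi(x_t)$, and also $\E g_t^2=\E u_t^2=\Psi(x_t)$. So $Y^{t+1}$ has the same form as $Y^t$, with $x_{t+1}$ in place of $x_t$. By Proposition \ref{pr:dmft}, the output $\sgn(Y^t+\s(0)\artanh m_0)$ has limiting overlap $\M(x_t)$.
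\end{proof}

\begin{remark}
In the setting of \cite{ABLT} one has $\gamma=0$, so the two bounds coincide whenever $x^-=x^+$. By Proposition \ref{pr:psi}, the best overlap then passes from at most $\la^{1/4}$ to arbitrarily close to $1$ as the cue crosses $(\kappa_*+o(1))\la^{3/4}$.
\end{remark}

\section{The critical cue of the parallel dynamics}\label{sec:dyn}

We now show that the dynamics \eqref{dyn} comes within a constant factor of this threshold. The argument rests on the positivity of the response of the effective neuron. The new signal is bounded below by a weighted sum of the old ones, and we show that the weights add up to more than one and are carried by recent times.

We write $\s_t$ for $u_t$. By the global sign symmetry we may set $\xi=1$, so that $m_t=\E\s_t$. Norms and scalar products are those of $L^2$, and $\Pi$ is the orthogonal projection on the linear span of the $\phi_s$. Gaussian integration by parts gives $\Pi\s_t=\sum_sR_{ts}\phi_s$. From \eqref{eff} we get
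\begin{equation}\label{phi}
\phi_t=\Pi\s_t+\sqrt\la\,g_t,\qquad \|B_t+\la\s_t\|=\sqrt\la\,\|\phi_t\| .
\end{equation}
We set
$$
\Delta_t=\|\phi_t\|,\qquad e_t=\phi_t/\Delta_t,\qquad \theta_t=m_t/\Delta_t .
$$
In particular $e_0=g_0$ and $\theta_0=m_0/\sqrt\la$.

For $u\in[0,1]$, let $\s^u_t$ be the auxiliary neuron with the same $\phi$, $\zeta$ and $K$, with $um_s$ in place of $m_s$, and with an unbiased initial state $\s_0^u\le\s_0$ independent of $(\phi,\zeta)$. By symmetry $\E\s_t^0=0$.

\begin{proposition}\label{pr:pos}
For every $\beta$, all the $R_{ts}$, $K_{ts}$ and $m_t$ are nonnegative, and $m_t\ge\E\s^1_t$. For $\beta=\infty$, uniformly in $t$ and $m_0$ as $\la\to0$,
\begin{equation}\label{crude}
\PP\bigl(\s_{t+1}\ne\sgn(\theta_t+e_t)\bigr)=o(1),\qquad m_{t+1}=2\int_0^{\theta_t}n+o(1),\qquad \Delta_{t+1}=2n(\theta_t)+o(1).
\end{equation}
\end{proposition}

\begin{proof}
If $K\ge0$ up to time $t$, then $\s_{t+1}$ is a nondecreasing function of $\s_0$ and of the fields $m_s+\phi_s+\zeta_s$. The first claims follow by induction.

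For \eqref{crude}, suppose that $L=(m_t^2+\Delta_t^2)^{1/2}\ge\sqrt\la$, which holds at $t=0$. Then $\|B_t\|\le2\sqrt\la L$ by \eqref{phi}, while $\PP(|m_t+\phi_t|\le\e L)\le C\e$. Chebyshev's inequality with $\e=\la^{1/3}$ gives the first estimate. The other two follow from it, from \eqref{phi} and from $\Pi\sgn(\theta+e_t)=2n(\theta)e_t$. They show that $m_{t+1}^2+\Delta_{t+1}^2\ge c$, which closes the induction.
\end{proof}

In the next three Propositions $\beta=\infty$. We fix a small absolute constant $\eta$, and then take $\la$ small depending on $\eta$. The constants $C$ do not depend on $\eta$. The motion of the cross-talk is measured by $\ell_t=\langle e_t,g_1\rangle$.

\begin{proposition}\label{pr:drift}
Suppose that $t\le\eta/\sqrt\la$ and $\theta_s\le\eta$ for all $s\le t$. Then $|\ell_t|\le5\eta$,
\begin{equation}\label{drift}
|\Delta_{t+1}-2n(\theta_t)|\le C\sqrt\la,\qquad \|e_{t+1}-e_t\|\le4\sqrt\la,\qquad \ell_{t+1}-\ell_t\ge\tfrac34\sqrt\la,
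\end{equation}
and for $u\in[0,1]$
\begin{equation}\label{proj}
\Pi\s^u_{t+1}=A_ue_t+\rho_u,\qquad |A_u-2n(u\theta_t)|\le C\sqrt\la,\qquad \|\rho_u\|\le C\eta\sqrt\la .
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $t$. The previous steps give $\|e_s-e_0\|\le4\eta$ for $s\le t$, and $3/4\le\Delta_s\le1$ for $1\le s\le t$. By \eqref{crude}, each of $\s_1,\dots,\s_{t+1}$ equals $\sgn e_0$ outside an event of probability $C\eta$. Thus
\begin{equation}\label{Q}
Q_{ss'}\ge1-C\eta\ge\tfrac12\qquad(1\le s,s'\le t+1).
\end{equation}
Moreover $\ell_0=Q_{01}=m_0m_1\in[0,\eta]$, so $|\ell_t|\le5\eta$. Since $\Delta_t\ell_t=\sqrt\la\sum_sK_{ts}Q_{s1}$ and $K\ge0$, we obtain the first of the bounds
\begin{equation}\label{K}
\sqrt\la\sum_{s=1}^tK_{ts}\le10\eta,\qquad \sqrt\la\,K_{t0}\le\Delta_t+10\eta\le2 .
\end{equation}
The second is the triangle inequality in \eqref{eff}.

For $t=0$, \eqref{proj} holds without error terms. For $t\ge1$ put $S=um_t+\phi_t+\la K_{t0}\s^u_0$. As $\s_0^u$ is independent of $\phi$, we have $\Pi\sgn S=A_ue_t$ with $A_u=2\,\E\,n(u\theta_t+\la K_{t0}\s^u_0/\Delta_t)$, which is within $C\sqrt\la$ of $2n(u\theta_t)$. By \eqref{K}, $\s^u_{t+1}=\sgn S$ unless $|S|\le10\eta\sqrt\la$. For a unit Gaussian variable $g$ in the span we have $\E[|g|\mid e_t]\le1+|e_t|$, and $(1+|z|)n(z)$ is bounded. Hence $\E\,|g|\mathbf 1_{\{|S|\le10\eta\sqrt\la\}}\le C\eta\sqrt\la$, which proves \eqref{proj}.

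The argument did not use the law of the initial state, so \eqref{proj} also holds for $\s_{t+1}$ itself, with $u=1$. By \eqref{phi},
$$
\Delta_{t+1}e_{t+1}=Ae_t+\sqrt\la\,g_{t+1}+\rho ,
$$
where $A$ is close to $\sqrt{2/\pi}$ and the sum of the last two terms has norm at most $1.1\sqrt\la$. This gives the first two bounds in \eqref{drift}. The scalar product with $g_1$ gives
$$
\ell_{t+1}-\ell_t=\Bigl(\frac A{\Delta_{t+1}}-1\Bigr)\ell_t+\frac{\sqrt\la\,Q_{t+1,1}+\langle\rho,g_1\rangle}{\Delta_{t+1}}\ge(1-C\eta)\sqrt\la,
$$
which is the third.
\end{proof}

\begin{proposition}\label{pr:grow}
There is an absolute constant $\kappa_0$ with the following property. For every $\delta_0>0$ and all sufficiently small $\la$, if $m_0\ge\kappa_0\la^{3/4}$, then $m_t\ge1-\delta_0$ for some $t\le\frac12\la^{-1/2}$.
\end{proposition}

\begin{proof}
Let $t$ be as in Proposition \ref{pr:drift}, and let $R^u_s\ge0$ be the derivative of $\E\s^u_{t+1}$ under a shift of $\phi_s$. Then
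$$
\frac d{du}\,\E\s^u_{t+1}=\sum_{s\le t}R^u_sm_s,\qquad \Pi\s^u_{t+1}=\sum_{s\le t}R^u_s\phi_s .
$$
Introduce the weights $\pi_s=(\Delta_s/\Delta_{t+1})\int_0^1R^u_s\,du\ge0$. Integrating over $u$ and using $m_{t+1}\ge\E\s^1_{t+1}$, we find
\begin{equation}\label{avg}
\theta_{t+1}\ge\sum_{s\le t}\pi_s\theta_s,\qquad \sum_{s\le t}\pi_se_s=\frac1{\Delta_{t+1}}\int_0^1(A_ue_t+\rho_u)\,du .
\end{equation}

We test the second identity against two vectors. Testing against $e_t$ bounds the total weight:
\begin{equation}\label{mass}
\sum_s\pi_s\ge\int_0^1\frac{n(u\theta_t)}{n(\theta_t)}\,du-C\sqrt\la\ge1+\frac{\theta_t^2}3-C\sqrt\la .
\end{equation}
The vector $\ell_te_t-g_1$ is orthogonal to $e_t$ and has norm at most one. By \eqref{drift},
$$
\langle e_s,\ell_te_t-g_1\rangle=\ell_t-\ell_s-\tfrac12\ell_t\|e_s-e_t\|^2\ge\tfrac12\sqrt\la\,(t-s).
$$
Testing against this vector bounds the mean delay:
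\begin{equation}\label{lag}
\sum_s\pi_s\,(t-s)\le C\eta\le\tfrac12 .
\end{equation}

Let $\vartheta_0=\kappa_0\la^{1/4}\le\theta_0$ and $\vartheta_{t+1}=\vartheta_t+\vartheta_t^3/6$. Suppose that $\theta_s\ge\vartheta_s$ for $s\le t$. Since $\vartheta_s\ge\vartheta_t-(t-s)\vartheta_t^3/6$, equations \eqref{avg}--\eqref{lag} yield
$$
\theta_{t+1}\ge\vartheta_t\Bigl(1+\frac{\vartheta_t^2}3-C\sqrt\la\Bigr)-\frac{\vartheta_t^3}{12}\ge\vartheta_{t+1},
$$
provided $\kappa_0^2\ge12C$. While $\vartheta_t\le1$, the quantity $\vartheta_t^{-2}$ drops by at least $1/4$ per step. If also $\kappa_0^2\ge8/\eta$, then $\theta_t>\eta$ for some $t\le\eta/\sqrt\la$.

Finally choose $\Theta$ with $2\int_0^\Theta n\ge1-\delta_0/2$. For $\theta_t\in[\eta,\Theta]$, \eqref{crude} gives $\theta_{t+1}\ge\theta_t+\eta^3/3-o(1)$. After a bounded number of further steps $\theta_t>\Theta$, and then $m_{t+1}\ge1-\delta_0$.
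\end{proof}

The last stage is a trapping argument of the type used in \cite{KP}.

\begin{proposition}\label{pr:trap}
There is an absolute $\delta_0>0$ such that, for small $\la$ and with high probability, every trajectory that starts with at most $\delta_0N$ wrong neurons has at most $C\la N$ wrong neurons at all times after $C\ln(1/\la)$.
\end{proposition}

\begin{proof}
Write $J=\xi\xi^\top/N+J'$ and $J'=AA^\top-\la_NI$, where $\sqrt NA$ is the matrix of the other patterns and $\la_N\to\la$. With high probability $|J'\xi|\le C\sqrt{\la N}$. Let $A_F$ consist of the rows of $A$ in the set $F$. By the norm bound for sub-Gaussian matrices \cite{Ver} and a union bound, with high probability
$$
\|A_F\|^2\le C\bigl(\la+\delta_0\ln(e/\delta_0)\bigr)\le\tfrac1{16}\qquad\text{whenever }|F|\le\delta_0N,
$$
for a suitable $\delta_0\le1/4$ and small $\la$.

Let $E$ and $E'$ be the sets of wrong neurons before and after a step from $\s$, with $|E|\le\delta_0N$. On $E'$ we have $|(J'\s)_i|\ge1/2$. For $F\subset E'$ with $|F|\le\delta_0N$ it follows that
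$$
\tfrac12\sqrt{|F|}\le|J'\xi|+2\bigl(\|A_F\|\|A_E\|+\la_N\bigr)\sqrt{|E|}\le C\sqrt{\la N}+\tfrac14\sqrt{|E|}.
$$
For small $\la$ this excludes $|F|=\lfloor\delta_0N\rfloor$. We may therefore take $F=E'$ and iterate.
\end{proof}

We can now state the main result. Let $m_\beta$ be the positive solution of $m=\tanh\beta m$, with $m_\infty=1$.

\begin{theorem}\label{th:main}
Fix $\beta\in(1,\infty]$ and $\kappa<(2/9)^{1/4}$. There are $C,\la_0>0$ such that the following holds whenever $0<\la=\alpha+\gamma\le\la_0$. Here $m_t=\lim_Nm_N(t)$ is the overlap under the parallel dynamics.

(a) If $m_0\le\kappa\la^{3/4}$, then $0\le m_t\le\la^{1/4}$ for all $t$. If moreover $\gamma=0$, there is $\delta>0$ such that, for $N$ large,
$$
\PP\Bigl(\max_{t\le\delta N}m_N(t)>\la^{1/4}\Bigr)\le e^{-\delta N}.
$$

(b) If $m_0\ge C\la^{3/4}$, then $|m_t-m_\beta|\le C\sqrt\la$ for all $t\ge\la^{-1/2}$. If moreover $\beta=\infty$, then with high probability $m_N(t)\ge1-C\la$ for all $t\ge\la^{-1/2}$ simultaneously.
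\end{theorem}

\begin{proof}
For $\gamma=0$, part (a) follows from Theorem \ref{th:opt}(a), Proposition \ref{pr:psi}(i) and a union bound over $t$. Since $m_t$ depends on the loads only through $\la$, its bound holds for every $\gamma$. For $\beta=\infty$, part (b) follows from Propositions \ref{pr:dmft}, \ref{pr:grow} and \ref{pr:trap}. The case $\beta<\infty$ is proved in Appendix \ref{app:T}.
\end{proof}

\begin{remark}
For $\alpha=0$ this is a statement on the standard Hopfield model. It shows that at small load the Amari--Maginu closure predicts retrieval from cues for which it does not occur.
\end{remark}

A Gaussian target has no cubic term to oppose the motion \eqref{drift}. Its overlap with a binary state is at most $\sqrt{2/\pi}+o(1)$, attained at $\sgn\xi$. Appendix \ref{app:G} proves the following.

\begin{theorem}\label{th:gauss}
Let $k=0$ and $\beta=\infty$, let $\xi$ be one of the Gaussian patterns, and start from $\s(0)=\sgn\xi$. There are absolute constants $c,C>0$ such that, for small $\la>0$ and with high probability,
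$$
m_N(t)\ge\sqrt{2/\pi}-C(\la t^2+\sqrt\la)\quad\text{for all }t,\qquad m_N(t)\le\sqrt{2/\pi}-c\quad\text{for all }t\ge\la^{-1/2}.
$$
\end{theorem}

\section{Conclusions}

At small load, the parallel dynamics of a Hebbian network needs a random cue of order $\la^{3/4}$ to retrieve a Boolean pattern. The Gaussian sea of \cite{ABLT} allows an exact description of what any retrieval scheme can learn in a small linear number of steps, and this shows that the simplest rule is optimal up to a constant factor. The replacement $\alpha\to\alpha+\gamma$, valid for the dynamics at every fixed time, carries the exponent over to the Hopfield model.

Some questions remain. We have not determined the constant in front of $\la^{3/4}$ for the parallel dynamics itself. At finite $N$, failure is proved for $\delta N$ steps in a Gaussian sea, but only for an arbitrary fixed number of steps in a Boolean one. Sweeps of single-neuron updates are not covered. Theorem \ref{th:gauss} does not decide whether the overlap with a Gaussian pattern eventually vanishes.

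\appendix

\section{The limit dynamics}\label{app:se}

We use state evolution in the following form. It goes back to \cite{Bol,BM} for Gaussian matrices; see \cite{BLM,WZF,Han} for general independent entries.

{\em Let $A$ be an $N\times P$ matrix, $P/N\to\la$, such that $\sqrt NA$ has independent, centered, uniformly sub-Gaussian entries of unit variance. Let the rows of $\omega$ be i.i.d., with exponential tails, and independent of $A$. For smooth functions $f_t$ with bounded derivatives, acting entrywise, put}
$$
u_t=f_t(\omega;\phi_0,\dots,\phi_{t-1}),\qquad \phi_t=AA^\top u_t-\la\sum_{s\le t}K_{ts}u_s .
$$
{\em Then, for fixed $t$, the empirical law of the rows of $(\omega,\phi_0,\dots,\phi_t)$ converges in probability in quadratic Wasserstein distance. In the limit $\phi$ is centered Gaussian, independent of $\omega$, with covariance $\la KQK^\top$. Here $Q_{st}=\E u_su_t$, $R_{ts}=\E\,\partial f_t/\partial\phi_s$ and $K=(I-R)^{-1}$ are computed recursively from the limit law.}

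This is rectangular approximate message passing with a linear map on the side of the patterns.

To prove Proposition \ref{pr:dmft}, let $\sqrt NA$ be the matrix of the patterns other than the target, and include $\xi$ in $\omega$. We have $Ju_t=(\xi\cdot u_t/N)\,\xi+AA^\top u_t-\la_Nu_t$. Since $\|J\|$ is bounded with high probability, induction shows that replacing $\xi\cdot u_t/N$ by $m_t$ and $\la_N$ by $\la$ changes each iterate by $o(\sqrt N)$. This settles the smooth case.

Consider next the effective neuron of \eqref{dyn}. If $Q$ is nonsingular up to time $t$, then $\phi_t$ has positive variance given $\omega$ and $(\phi_s)_{s<t}$, and these variables determine $\s_0,\dots,\s_t$. Hence $h_t+\zeta_t$ has no atom, and $\s_{t+1}$ is not a function of $\s_0,\dots,\s_t$. So $Q$ is nonsingular at all times.

Now replace $\sgn$ by $\tanh(\cdot/\e)$. The identity $\Pi u_t=\sum_sR_{ts}\phi_s$ determines $R$ from second moments. By induction, the coefficients and the law of the smoothed effective neuron therefore converge to the original ones as $\e\to0$. At finite $N$, for every $\eta>0$,
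$$
\frac{|\s(t+1)-\s^\e(t+1)|^2}N\le\frac4N\#\bigl\{i:|(J\s^\e(t))_i+\zeta_i(t)|\le\eta\bigr\}+\frac{4\|J\|^2}{\eta^2}\,\frac{|\s(t)-\s^\e(t)|^2}N+\bigl(1-\tanh(\eta/\e)\bigr)^2 .
$$
Let $N\to\infty$, then $\e\to0$, then $\eta\to0$. By induction on $t$ the left side vanishes, which completes the proof.

\section{Retrieval in the presence of fast noise}\label{app:T}

We prove Theorem \ref{th:main}(b) for $1<\beta<\infty$. Constants may depend on $\beta$. Let $F(m,\Delta)=\E\tanh\beta(m+\Delta e)$ with $e$ standard normal, and let $F'=\partial_mF$. All pairs $(m_t,\Delta_t)$ lie in $[0,1]\times[0,2]$, where $F'\ge c$.

The function $F'(\cdot,\Delta)$ is twice the density of $\zeta+\Delta e$, so it is even and log-concave. Its second derivative at zero is negative, because its Fourier transform is positive. By compactness $-\partial_m\ln F'\ge cm$, and therefore
\begin{equation}\label{cub}
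F\ge mF'\,(1+cm^2).
\end{equation}
By \eqref{phi} we have $\|B_t\|\le3\sqrt\la$. With $F$ and $F'$ evaluated at $(m_t,\Delta_t)$, it follows that, at all times,
\begin{equation}\label{map}
|m_{t+1}-F|+|\Delta_{t+1}-\Delta_tF'|+|R_{t+1,t}-F'|\le C\sqrt\la .
\end{equation}

{\em The size of the memory.} A Gaussian vector with nonnegative covariances is associated, that is, increasing functions of it are nonnegatively correlated \cite{Pitt}. This remains true after adding the independent variables $\s_0$ and $\zeta_s$. By induction $Q_{st}\ge m_sm_t\ge0$. Expanding $K=\sum_jR^j$ shows that $K_{tr}\ge K_{ts}K_{sr}$ for $r\le s\le t$. Hence, by \eqref{eff},
$$
\Delta_t\ge K_{ts}\Delta_s,\qquad\text{and in particular}\quad\Delta_{t+1}\ge R_{t+1,t}\Delta_t .
$$
Choose $\eta$ such that $F'\ge(1+\beta)/2$ on $[0,\eta]^2$. Consider times $t\le\frac12\la^{-1/2}$ up to which $m_s\le\eta$. By \eqref{map}, $\Delta_s\ge\min\bigl((1+c)^s\sqrt\la,\,c\bigr)$ for $s\le t$. Therefore
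\begin{equation}\label{mem}
\sum_{s\le t}\frac{\sqrt\la}{\Delta_s}\le C,\qquad \la\sum_{s\le t}K_{ts}\le C\sqrt\la .
\end{equation}

{\em Growth of the signal.} Let $B^0_t=\la\sum_{s<t}K_{ts}\s^0_s$. Then $B_t\ge B_t^0$ by monotonicity, $|B^0_t|\le C\sqrt\la$, and $\phi_t+B^0_t$ is symmetric. The even part of $z\mapsto\tanh\beta(m+z)$ is $Cm$-Lipschitz, so
$$
m_{t+1}\ge\E\tanh\beta(m_t+\phi_t+B^0_t)\ge F-Cm_t\sqrt\la .
$$
With \eqref{cub} and \eqref{map} this gives $\theta_{t+1}\ge\theta_t(1+cm_t^2)\exp(-C\sqrt\la/\Delta_t)$.

The sequence $\tilde\theta_t=\theta_t\exp\bigl(C\sum_{s<t}\sqrt\la/\Delta_s\bigr)$ is thus nondecreasing, and it is comparable to $\theta_t$ by \eqref{mem}. After $C\ln(1/\la)$ steps $\Delta_t\ge c$, so that $m_t\ge c\tilde\theta_t$ and $\tilde\theta_{t+1}\ge\tilde\theta_t(1+c\tilde\theta_t^2)$. If $m_0\ge\kappa_0\la^{3/4}$, then $m_t$ exceeds $\eta$ within $C\ln(1/\la)+C\kappa_0^{-2}\la^{-1/2}$ steps. This is less than $\frac12\la^{-1/2}$ for large $\kappa_0$ and small $\la$.

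{\em Convergence.} Consider the map $\Phi(m,\Delta)=(F,\Delta F')$ and an orbit with $m>0$. By \eqref{cub}, each step divides $\Delta/m$ by at least $1+cm^2$. So $\Delta$ is small whenever $m$ is small, and then $m$ increases. Since always $F\ge cm$, the orbit stays away from $m=0$. It follows that $\Delta\to0$ and $m\to m_\beta$.

The Jacobian of $\Phi$ at $(m_\beta,0)$ is $\beta(1-m_\beta^2)I$, which is a contraction. By compactness, a fixed iterate of $\Phi$ sends $[\eta,1]\times[0,2]$ well inside a ball around this point on which $\Phi$ contracts. By \eqref{map}, $(m_t,\Delta_t)$ follows $\Phi$ up to errors $C\sqrt\la$. After $C\ln(1/\la)$ further steps it therefore remains within $C\sqrt\la$ of $(m_\beta,0)$.

\section{The lifetime of a Gaussian memory}\label{app:G}

We prove Theorem \ref{th:gauss}. For the effective neuron we shift time so that the initial state is $\s_1=\sgn\xi$. We absorb $m_t\xi$ into $\phi_t$, include $\xi$ in the range of $\Pi$, and set $e_0=\xi$ and $\theta_t=0$. Then $K\ge0$ as before, and \eqref{phi} holds with an inequality $\le$ in its second part. There is no term $K_{t0}$, and $\ell_0=0$. The proofs of the first estimate in \eqref{crude} and of \eqref{drift}, \eqref{Q} and \eqref{K} apply unchanged.

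The overlap is $\langle\phi_t,e_0\rangle=\Delta_t(1-\frac12\|e_t-e_0\|^2)$. So \eqref{drift} gives the lower bound for $t\le\eta/\sqrt\la$. At later times that bound is trivial if $C$ is large.

For the upper bound let $U(\s)=|J\s|_1/N$, where $|\cdot|_1$ is the $\ell^1$ norm. This quantity never decreases along the dynamics, since $|J\s(t+1)|_1\ge\s(t)\cdot J\s(t+1)=|J\s(t)|_1$. We show that it soon exceeds its maximum over the states close to the pattern.

Take $t=\lfloor\eta/\sqrt\la\rfloor-1$, so that $\ell_t\ge\eta/2$. By \eqref{K}, $\s_{t+1}=\sgn e_t$ unless $|e_t|\le C\sqrt\la$. By \eqref{Q} and $K\ge0$, $\langle g_{t+1},e_t\rangle\ge\ell_t/2$. Hence
$$
\Delta_{t+1}\ge\langle\phi_{t+1},e_t\rangle=\E\s_{t+1}e_t+\sqrt\la\,\langle g_{t+1},e_t\rangle\ge\sqrt{2/\pi}-C\la+\tfrac\eta4\sqrt\la .
$$
Each $\s_s$ with $s\le t$ is positively correlated with $\sgn e_{t+1}$, because both are close to $\sgn e_0$. Therefore $\E|\phi_{t+1}+B_{t+1}|\ge\sqrt{2/\pi}\,\Delta_{t+1}$. By Proposition \ref{pr:dmft} and monotonicity, with high probability
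\begin{equation}\label{U}
U(\s(t))\ge\frac2\pi+\frac\eta8\sqrt\la\qquad\text{for all }t\ge\la^{-1/2}.
\end{equation}

Let $X$ be the matrix of all the patterns, with $\xi$ as its first column, and let $z^0$ be the first coordinate vector of $\R^p$. For unit $z\in\R^p$ put $D(z)=|Xz|_1/N=\max_\s\s^\top Xz/N$. We compare $\s^\top Xz$ with $g\cdot\s+\sqrt N\,g'\cdot z$ by the Sudakov--Fernique inequality \cite{Ver}, where $g,g'$ are standard Gaussian vectors. Together with Gaussian concentration this gives, for fixed $r$ and with high probability,
\begin{equation}\label{cap}
\sup_{|z-z^0|\le r}D(z)\le\sqrt{2/\pi}+r\sqrt\la+o(1).
\end{equation}
Write $X^\top\s/N=\nu z$ with $\nu\ge0$ and $|z|=1$. Then $\nu\le D(z)$ and $U(\s)\le D(z)^2+p/N$. By \eqref{cap} with $r=2$, we have $\nu\le\sqrt{2/\pi}+3\sqrt\la$.

Suppose that the overlap $\nu z_1$ exceeds $\sqrt{2/\pi}-c$. Then $|z-z^0|\le r:=C(c+\sqrt\la)^{1/2}$, and \eqref{cap} yields $U(\s)\le2/\pi+Cr\sqrt\la+C\la$. For small $c$ and $\la$ this is incompatible with \eqref{U}, which completes the proof.

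\end{document}
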